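# Sharp Limits to the Consistency of the Gauge of Least Squares Residuals under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gauge of an outlier detection rule is the fraction of observations that it rejects in a sample without outliers. Berenguer-Rico, Johansen and Nielsen (2019) proved that the empirical gauge is uniformly consistent under a first moment condition on predictable regressors. We determine how far into the tail this result extends for least squares residuals, with a fixed number $d$ of regressors and normal or exponential power errors. With normal errors, the gauge is consistent in the relative sense whenever the nominal number of rejections diverges. When that number has a finite positive limit, the Poisson approximation holds for all triangular arrays satisfying their conditions if and only if $(d-1)(1-\zeta)<4$. Here $n^{-\zeta}$, $0<\zeta\le1/2$, is the assumed rate of the estimator. At the standard rate the limit is eight regressors. With ten, feedback can force a false rejection with probability tending to one. The same limit applies to bounded regressors whose sum of squares matrix has eigenvalues bounded away from zero. Under the first moment condition, heavier exponential power tails rule out the failure, while with lighter tails two regressors suffice to produce it.

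**Keywords:** Feedback, Gauge, Huber-skip, Leverage, Outlier detection, Poisson approximation, Predictable regressors.

**JEL classification:** C01, C12, C22

## 1 Introduction

We ask how low the rate of false outlier detection can be set in a time series regression before its nominal value becomes misleading. The first step of a Huber-skip procedure fits a regression and rejects the observations with large residuals. Its cut-off is chosen as if the residuals were the errors. We find the exact range in which this calibration is valid for least squares when the regressors may react to past errors.

The model is

$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,$$

with $d$ regressors and errors of scale $\sigma$, where $\varepsilon_i$ is independent of the past and of $x_i$. Given residuals $\tilde\varepsilon_i$ and a scale estimator $\tilde\sigma$, the empirical and population gauges are

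$$\hat\gamma_c=n^{-1}\sum_{i=1}^n1_{(|\tilde\varepsilon_i|>\tilde\sigma c)},\qquad \gamma_c=\mathsf P(|\varepsilon_1|>\sigma c).$$

Berenguer-Rico, Johansen and Nielsen (2019), henceforth BJN, show in their Theorem 4.2 that $\hat\gamma_c-\gamma_c$ vanishes uniformly in $c\ge c_0>0$. Besides Lipschitz conditions on the error distribution, they need only a first moment of the normalized regressors and a rate $n^{-\zeta}$ for the initial estimators.

Their statement is uninformative when $\gamma_c$ is itself small. The natural improvements are that $\hat\gamma_c/\gamma_c\to1$ when $n\gamma_c\to\infty$, and that $n\hat\gamma_c$ is asymptotically Poisson when $n\gamma_c$ converges to a positive number. The second property controls the size of the procedure, that is, the probability of any false rejection.

For least squares with normal errors and fixed $d$, the first improvement holds under the conditions of BJN. The second holds only in low dimensions. Every observation with $|\varepsilon_i|>\sigma c$ is rejected with probability tending to one, but feedback can add further rejections. The largest number that it can add with non-vanishing probability is

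$$\lfloor (d-1)(1-\zeta)/4\rfloor,\qquad 0<\zeta\le1/2. \tag{1.1}$$

Thus, for $\zeta=1/2$, the Poisson approximation is always valid with eight regressors and can fail with nine. With ten regressors the size can tend to one, whatever its nominal value. Strictly exogenous regressors never have this effect.

We find the counterpart of (1.1) for every moment condition on the regressors, and for bounded regressors with a non-degenerate sum of squares matrix. Within the exponential power family of error distributions, the normal turns out to be the borderline case.

The gauge was introduced by Hendry and Santos (2010). The closest positive results are the Poisson approximations of Johansen and Nielsen (2016); see also Jiao and Nielsen (2017). They cover iterated and robust estimators as well as least squares, but their conditions on the regressors make all leverages vanish. Our upper bounds need no condition on leverage.

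Our examples build on Example 1 of Lai and Wei (1982), where feedback makes a least squares slope inconsistent. That paper also bounds the sum of squared errors of the fitted values by a logarithm of the design. Related upper bounds are given by Abbasi-Yadkori, Pál and Szepesvári (2011) and Whitehouse, Wu and Ramdas (2023). Lower bounds are given by Lattimore (2023) and Chen, Qian, Rakhlin and Zhivotovskiy (2026). These papers concern the estimation error. Our contribution is to determine, with the exact constant, how many large residuals that error can produce.

The model and three tools are described in §2. Upper bounds are given in §3, and designs that attain them in §4. Section 5 concludes, and the proofs are in the Appendix.

## 2 Model and main tools

As in BJN, the regressors may form a triangular array. We call such an array a *design* and suppress its dependence on $n$. The dimension $d$ is fixed.

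**Assumption 2.1** *For each $n$ there is a filtration $\mathcal F_{in}$ such that $x_i$ is $\mathcal F_{i-1,n}$ measurable, while $\varepsilon_i$ is $\mathcal F_{in}$ measurable and independent of $\mathcal F_{i-1,n}$. The density of $\varepsilon_i/\sigma$ is proportional to $\exp(-|u/s|^\alpha)$, where $\alpha>0$ and $s$ is chosen to give unit variance. The matrix $\sum_{i=1}^nx_ix_i'$ is invertible with probability tending to one.*

Normal errors have $\alpha=2$ and $s^2=2$. All these distributions satisfy the Lipschitz conditions of BJN.

Throughout, $\tilde\beta$ is the least squares estimator, $\tilde\varepsilon_i=y_i-x_i'\tilde\beta$ and $\tilde\sigma^2=n^{-1}\sum_i\tilde\varepsilon_i^2$. The leverages are $h_i=x_i'(\sum_jx_jx_j')^{-1}x_i$. For a deterministic invertible matrix $N$, put $x_{in}=N'x_i$ and $\tilde b=N^{-1}(\tilde\beta-\beta)/\sigma$.

**Definition 2.1** *We consider the following classes of designs, each with an index $\rho$.*

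*(i) For $q\ge1$ and $0<\zeta\le1/2$, a design is in $\mathcal M(q,\zeta)$ if, for some choice of $N$,*

$$n^{-1}\mathsf E\sum_{i=1}^n|n^{1/2}x_{in}|^q=\mathrm O(1),\qquad \tilde b=\mathrm O_{\mathsf P}(n^{1/2-\zeta}).$$

*The index is $\rho=2/\min(q,2)-2\zeta$ if $q\zeta<1$, and $\rho=0$ if $q\zeta\ge1$.*

*(ii) A design is in $\mathcal B$ if all entries of all $x_i$ lie in $[-1,1]$ and $1/\lambda_{\min}(\sum_ix_ix_i')=\mathrm O_{\mathsf P}(1)$. The index is $\rho=1$.*

The class $\mathcal M(1,\zeta)$ is Assumption 4.2 of BJN for least squares. Their condition on $\tilde\sigma$ holds automatically, by Lemma A.2 below.

At cut-off $c$, observation $i$ is *rejected* if $|\tilde\varepsilon_i|>\tilde\sigma c$ and *extreme* if $|\varepsilon_i|>\sigma c$. It is *spurious* if it is rejected without being extreme.

Our *first tool* is a version of the recursion of Lai and Wei (1982). Part (b) resembles the inequality of Abbasi-Yadkori, Pál and Szepesvári (2011), with the variance in place of the sub-Gaussian parameter in the leading term.

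**Lemma 2.1** *Let Assumption 2.1 hold with $\sigma=1$. Let $v_i\in\mathbb R^d$ be $\mathcal F_{i-1,n}$ measurable with $\sum_i|v_i|^2\le1$. For $\lambda>0$ define*

$$U_i=\lambda I+\sum_{j\le i}v_jv_j',\quad S_i=\sum_{j\le i}v_j\varepsilon_j,\quad Q_i=S_i'U_i^{-1}S_i,\quad g_i=v_i'U_i^{-1}v_i.$$

*(a) Both $\sum_ig_i$ and $\mathsf EQ_n$ are at most $d\log(1+1/\lambda)$.*

*(b) If $\alpha\ge2$ and $\eta>0$, there is a $\tau>0$, depending only on $\alpha,\eta$, such that for all $t>0$,*

$$\mathsf P\{Q_n>(1+\eta)\log\det(U_n/\lambda)+t/\tau\}\le e^{-t}.$$

*(c) For all $\theta\in\mathbb R^d$, $\ \sum_i\{2\varepsilon_iv_i'\theta-(v_i'\theta)^2\}\le Q_n+\lambda|\theta|^2$.*

The *second tool* is that the $g_i$ are predictable and have a small sum. Hence the influential observations belong to a small set whose members are known before their errors are drawn. We can afford to apply Lemma 2.1 after deleting each subset of this set.

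The *third tool* is an identity. Let $z_i=x_i'(\tilde\beta-\beta)=\varepsilon_i-\tilde\varepsilon_i$. The normal equations give $\sum_iz_i\tilde\varepsilon_i=0$. So, for any set $A$ of observations,

$$\sum_{i\notin A}\{2\varepsilon_i(2z_i)-(2z_i)^2\}=4\sum_{i\in A}\tilde\varepsilon_i(\tilde\varepsilon_i-\varepsilon_i). \tag{2.1}$$

The left side is the expression in Lemma 2.1(c) for the remaining observations, evaluated at twice the estimation error. A rejected observation with a moderate error contributes at least about $4\sigma^2c^2$ to the right side.

## 3 Relative consistency and Poisson approximation

We begin with cut-offs for which the nominal number of rejections diverges.

**Theorem 3.1** *Let Assumption 2.1 hold for a design in $\mathcal M(q,\zeta)$ or $\mathcal B$. Suppose $a_n\le n$ and $a_n/\max\{1,(\log n)^{1-2/\alpha}\}\to\infty$. Then*

$$\sup_{c\ge0:\ n\gamma_c\ge a_n}|\hat\gamma_c/\gamma_c-1|\overset{\mathsf P}{\to}0.$$

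For $\alpha\le2$ the condition is $a_n\to\infty$. This is needed because $n\hat\gamma_c$ is an integer. For $\alpha>2$, Corollary 4.2 shows that the logarithmic factor is needed in general.

Next, let $n\gamma_{c_n}\to\nu\in(0,\infty)$. The number of extreme observations is then asymptotically Poisson with mean $\nu$. Write $K_n$ for the number of spurious observations at the cut-off $c_n$.

**Theorem 3.2** *Let Assumption 2.1 hold for a design in $\mathcal M(q,\zeta)$ or $\mathcal B$, and let $n\gamma_{c_n}\to\nu\in(0,\infty)$. Each of the following holds with probability tending to one.*

*(a) Every extreme observation is rejected.*

*(b) If $\alpha<2$ or $\rho=0$, then $K_n=0$.*

*(c) If $\alpha\ge2$, then for any fixed $\eta>0$,*

$$4c_n^2K_n\le\{(d-1)\rho+\eta\}\log n.$$

*In particular, $K_n\le\lfloor(d-1)\rho/8\rfloor$ for normal errors.*

*(d) For any given sequence $\eta_n\to0$, every spurious observation has $h_i>\eta_nc_n^2/\log n$.*

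**Remark 3.1** For normal errors, part (d) shows that the Poisson limit holds in every fixed dimension, within these classes, if $\max_ih_i=\mathrm o_{\mathsf P}(1)$. It also gives a remedy. A rule that never rejects observations with leverage above a threshold tending to zero has asymptotic size at most $1-e^{-\nu}$.

**Remark 3.2** Suppose the errors are independent of the whole design. Then $\mathsf P(K_n=0)\to1$ for every $d$ and $\alpha$, with no moment or rate condition. Indeed, $\sum_iz_i^2=\mathrm O_{\mathsf P}(1)$, and Lemma A.2 holds for $H=\{i:h_i>(\log n)^{-6}\}$ once the design is included in $\mathcal F_{0n}$. Steps 1 and 2 of the proof of Theorem 3.2 then apply.

**Remark 3.3** These results need more than a rate for the initial estimator. Let $d=1$ and $l=(\log n)^{2/\alpha}$. Take $x_i=n^\zeta l$ for $i\le n^{1-\zeta}/l$ and $x_i=0$ otherwise. The estimators $\beta+\sigma n^{-\zeta}$ and $\sigma$ satisfy Assumption 4.2 of BJN. Yet, with probability tending to one, they reject all observations with $x_i\ne0$ whenever $n\gamma_c\ge1$.

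## 4 Designs that attain the bounds

### 4.1 The construction

A *block* consists of $T$ consecutive observations, with deterministic sizes $m_1,\dots,m_T>0$ and a starting time $1\le t_0<T$. Number its errors from $1$ to $T$, take $\sigma=1$, and put

$$W_t=\sum_{j\le t}m_j^2,\qquad \bar\varepsilon_t=W_t^{-1}\sum_{j\le t}m_j\varepsilon_j,\qquad \bar u_t=W_t^{-1}\sum_{j\le t}m_j^2u_j.$$

Here $u_t$ is the predictable sequence

$$u_t=0\quad(t\le t_0),\qquad u_t=\bar u_{t-1}+\bar\varepsilon_{t-1}\quad(t>t_0). \tag{4.1}$$

For $m_t=1$ and $t_0=1$, this is the example of Lai and Wei (1982). Define the *gain* of the block as $G=\sum_{t>t_0}m_t^2/W_t$.

We run $d-1$ blocks one after another, and let $\Gamma$ be their total gain. With unit vectors $e_1,\dots,e_d$, the regressor at time $t$ of block $j$ is $m_t(e_j+u_te_d)$. The blocks therefore share the last coefficient.

They are followed by $k$ *probes* with the common regressor

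$$x^*=m^*e_1+(m^*\bar u^{(1)}+\mu)e_d,\qquad \mu=(\Gamma/k)^{1/2}, \tag{4.2}$$

where $m^*\in\{0,1\}$ and $\bar u^{(1)}$ is the final value of $\bar u_t$ in block 1.

The blocks alone estimate the last coefficient with an error close to $-1$. The probes have total leverage close to $1/2$, so they correct half of this error. Each is left with a residual close to $\mu/2$.

Write $L=\log n$. We use two versions of the construction.

*Design I*, for $\mathcal M(q,\zeta)$ with $q<2$. Take $t_0=1$, $m^*=0$ and

$$W_t=n^{2\zeta-1}e^{(t-1)/L},\qquad T=\lfloor L(\rho L-5\log L)\rfloor .$$

All remaining observations have $x_i=0$.

*Design II*, for $\mathcal B$ and for $\mathcal M(q,\zeta)$ with $2\le q<1/\zeta$. Take $m_t=m^*=1$ and $t_0=\lceil n^{2\zeta}\rceil$, with $t_0=1$ for $\mathcal B$. The block lengths sum to $n-k$ and differ by at most one. Finally, divide the last regressor by $2\Gamma^{1/2}$ and truncate it to $[-1,1]$.

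Design II consists of $d-1$ group dummies and one bounded regressor. In particular, it spans an intercept.

### 4.2 Lower bounds

**Theorem 4.1** *Let $d\ge2$ and $\alpha\ge2$. Fix one of the classes in Definition 2.1 with $\rho>0$.*

*(a) Suppose $c_n/(\log n)^{1/\alpha}\to s$, and let the integers $k_n\ge1$ satisfy*

$$\limsup_{n\to\infty}4c_n^2k_n/\log n<(d-1)\rho.$$

*Then the class contains a design satisfying Assumption 2.1 for which $\mathsf P(K_n\ge k_n)\to1$.*

*(b) Suppose the errors are normal, $n\gamma_{c_n}\to\nu\in(0,\infty)$ and $(d-1)\rho=8k$ for an integer $k$. Then the class contains such a design for which $\liminf_n\mathsf P(K_n\ge k)>0$.*

*For $\mathcal B$, and for $\mathcal M(q,\zeta)$ with $q\ge2$, the regressors can be taken bounded and spanning an intercept.*

Together with Theorem 3.2, this proves (1.1) and gives our main conclusion.

**Corollary 4.1** *Let the errors be normal and $n\gamma_{c_n}\to\nu\in(0,\infty)$. Fix one of the classes in Definition 2.1. Then $n\hat\gamma_{c_n}$ converges in distribution to $\mathrm{Poisson}(\nu)$ for every design in the class that satisfies Assumption 2.1 if and only if*

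$$(d-1)\rho<8.$$

*If $(d-1)\rho>8$, there is a design in the class for which $\mathsf P(\hat\gamma_{c_n}>0)\to1$ for every $\nu$.*

The condition reads as follows in the main cases.

| Class | Poisson limit holds for all designs if and only if |
|---|---|
| $\mathcal M(1,\zeta)$, the conditions of BJN | $(d-1)(1-\zeta)<4$ |
| $\mathcal M(1,1/2)$ | $d\le8$ |
| $\mathcal M(q,\zeta)$ with $2\le q<1/\zeta$ | $(d-1)(1-2\zeta)<8$ |
| $\mathcal M(q,\zeta)$ with $q\ge1/\zeta$ | no restriction on $d$ |
| $\mathcal B$ | $d\le8$ |

With tails lighter than normal, the number of spurious observations can diverge.

**Corollary 4.2** *Let $\alpha>2$ and $d\ge2$, and fix a class with $\rho>0$. The constant $(d-1)\rho$ in Theorem 3.2(c) cannot be lowered. If $n\gamma_{c_n}=M(\log n)^{1-2/\alpha}$ for some $M>0$, there are a design in the class and an $\eta>0$ such that $\mathsf P(\hat\gamma_{c_n}/\gamma_{c_n}>1+\eta)\to1$.*

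A common adjustment for leverage is to studentize the residuals. For normal errors and strictly exogenous regressors, the Bonferroni inequality then bounds the asymptotic size by $\nu$. Under feedback, this rule fails with fewer regressors than the unadjusted one.

**Theorem 4.2** *Let the errors be normal and $d\ge4$. There is a design in $\mathcal B$, satisfying Assumption 2.1 and spanning an intercept, such that whenever $n\gamma_{c_n}\to\nu\in(0,\infty)$,*

$$\mathsf P\{|\tilde\varepsilon_i|>\tilde\sigma c_n(1-h_i)^{1/2}\text{ for some }i\}\to1.$$

## 5 Concluding remarks

For least squares with normal errors and a fixed number of regressors, the consistency theorem of BJN extends to relative consistency over the largest possible range of cut-offs. The further step to a Poisson limit is valid throughout a class of designs exactly when $(d-1)\rho<8$. Feedback can accumulate $(d-1)\rho\log n$ units of squared standardized estimation error, and one spurious rejection costs $4c_n^2\sim8\log n$ units.

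These are worst case results for triangular arrays. We have not determined the thresholds for robust initial estimators or for the later steps of an iterated procedure. For $q<2$, the design attaining the bound has no intercept, and requiring one may change the threshold.

## A Appendix

We set $\sigma=1$ and $L=\log n$, and write w.h.p. for "with probability tending to one". The constant $C$ may change from line to line. Let $V=\sum_ix_{in}x_{in}'$ and $|z|^2=\sum_iz_i^2=\tilde b'V\tilde b$.

By l'Hôpital's rule, $-\log\gamma_c\sim(c/s)^\alpha$ as $c\to\infty$, and $|\mathrm d\log\gamma_c/\mathrm dc|\le C(1+c)^\alpha$ for $c\ge0$. Put $\delta_n=L^{-2}$, and $\gamma_c=1$ for $c<0$. Then

$$\gamma_{c\pm\delta_n}/\gamma_c\to1\quad\text{uniformly in }0\le c\le CL^{1/\alpha}, \tag{A.1}$$

$$c/(sL^{1/\alpha})\to1\quad\text{uniformly over }L^{-1}\le n\gamma_c\le L^8. \tag{A.2}$$

### A.1 The martingale inequality

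**Proof of Lemma 2.1.** Put $p_i=v_i'U_{i-1}^{-1}S_{i-1}$. The Sherman–Morrison formula gives $0\le g_i<1$, $\det U_{i-1}=(1-g_i)\det U_i$ and

$$Q_i-Q_{i-1}=g_i\varepsilon_i^2+2(1-g_i)p_i\varepsilon_i-(1-g_i)p_i^2.$$

Both $g_i$ and $p_i$ are predictable.

(a) We have $\sum_ig_i\le\log\det(U_n/\lambda)\le d\log(1+1/\lambda)$. The recursion gives $\mathsf EQ_n\le\mathsf E\sum_ig_i$.

(b) For $\alpha\ge2$ there is a $C_0$ with $\mathsf Ee^{t\varepsilon_1}\le e^{C_0t^2}$ for all real $t$. Choose $\tau\le1/(8C_0)$ so small that $\mathsf Ee^{t\varepsilon_1^2}\le e^{(1+\eta)t}$ for $0\le t\le2\tau$. By the Cauchy–Schwarz inequality,

$$\mathsf E_{i-1}e^{\tau(Q_i-Q_{i-1})}\le\exp\{(1+\eta)\tau g_i+8C_0\tau^2(1-g_i)^2p_i^2-\tau(1-g_i)p_i^2\}\le e^{(1+\eta)\tau g_i}.$$

So $\exp[\tau\{Q_i-(1+\eta)\sum_{j\le i}g_j\}]$ is a supermartingale. Apply the Markov inequality.

(c) The maximum of $2\theta'S_n-\theta'U_n\theta$ over $\theta$ is $Q_n$. ∎

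### A.2 Auxiliary results

**Lemma A.1** *Consider a design in one of the classes of Definition 2.1.*

*(a) If $\rho>0$ and $\rho'>\rho$, then $N$ can be chosen so that w.h.p.*

$$\operatorname{tr}V\le1,\qquad|\tilde b|^2\le n^{\rho'}. \tag{A.3}$$

*(b) If $\rho=0$, the same holds with $\rho'=1$, and $\max_i|z_i|=\mathrm O_{\mathsf P}(1)$.*

**Proof.** For $\mathcal M(q,\zeta)$, let $r=\min(q,2)$. The moment condition also holds with exponent $r$, so

$$\operatorname{tr}V\le\Big(\sum_i|x_{in}|^r\Big)^{2/r}=\mathrm O_{\mathsf P}(n^{2/r-1}).$$

Multiply $N$ by $n^{1/2-1/r}/L$. Then $\operatorname{tr}V\le1$ w.h.p., and $|\tilde b|^2=\mathrm O_{\mathsf P}(n^{2/r-2\zeta}L^2)$. If $\rho=0$, then $q\zeta\ge1$ and $r=2$. In that case the original normalization gives

$$\max_i|z_i|\le|\tilde b|\max_i|x_{in}|=\mathrm O_{\mathsf P}(n^{1/q-\zeta})=\mathrm O_{\mathsf P}(1).$$

For $\mathcal B$, take $N=(nd)^{-1/2}I$, so that $\operatorname{tr}V\le1$. Apply Lemma 2.1 with $v_i=x_{in}$ and $\lambda=1/(nL)$. W.h.p. $\lambda_{\min}(V)\ge\lambda$, and then $|z|^2=S_n'V^{-1}S_n\le2Q_n=\mathrm O_{\mathsf P}(L)$. Hence $|\tilde b|^2\le|z|^2/\lambda=\mathrm O_{\mathsf P}(nL^2)$. ∎

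From now on, fix $\rho'$ and $N$ as in Lemma A.1. Put $\lambda_0=n^{-\rho'}$ and

$$v_i=x_{in}1_{(\sum_{j\le i}|x_{jn}|^2\le1)}.$$

These vectors satisfy the conditions of Lemma 2.1. They equal the $x_{in}$ on the event (A.3).

**Lemma A.2** *For a design in one of the classes of Definition 2.1, there is a random set $H\subset\{1,\dots,n\}$ such that*

*(a) $(i\in H)\in\mathcal F_{i-1,n}$, and $H$ has at most $CL^7$ elements;*

*(b) $|z|^2=\mathrm O_{\mathsf P}(L)$ and $\tilde\sigma=1+\mathrm O_{\mathsf P}(n^{-1/2})$;*

*(c) $\max_{i\notin H}|z_i|=\mathrm o_{\mathsf P}(\delta_n)$;*

*(d) $\max_{i\in H}|\varepsilon_i|=\mathrm O_{\mathsf P}\{(\log L)^{1/\alpha}\}$.*

**Proof.** Apply Lemma 2.1 with $\lambda=\lambda_0$ and define $H=\{i:g_i>L^{-6}\}$.

(a) This follows because the $g_i$ are predictable and $\sum_ig_i\le CL$.

(b) On the event (A.3), Lemma 2.1(c) with $\theta=\tilde b$ gives

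$$|z|^2=\sum_i(2\varepsilon_iz_i-z_i^2)\le Q_n+1=\mathrm O_{\mathsf P}(L).$$

Further, $n\tilde\sigma^2=\sum_i\varepsilon_i^2-|z|^2$.

(c) On the same event, the Cauchy–Schwarz inequality gives $z_i^2\le g_i\,\tilde b'U_i\tilde b\le g_i(1+|z|^2)$. Outside $H$ this is $\mathrm O_{\mathsf P}(L^{-5})$, uniformly in $i$.

(d) By (a), $\mathsf P(\max_{i\in H}|\varepsilon_i|>t)\le CL^7\gamma_t$. This vanishes for $t=s(8\log L)^{1/\alpha}$. ∎

Parts (b) and (c) show that w.h.p., for all $i\notin H$ and all $0\le c\le CL^{1/\alpha}$,

$$1_{(|\varepsilon_i|>c+\delta_n)}\le1_{(|\tilde\varepsilon_i|>\tilde\sigma c)}\le1_{(|\varepsilon_i|>c-\delta_n)}. \tag{A.4}$$

Parts (b) and (d) show that w.h.p., for all $c$ in the range (A.2) and all $i\in H$,

$$|\varepsilon_i|\le c/4,\qquad\text{and}\qquad|z_i|\ge c/2\ \text{ if $i$ is rejected}. \tag{A.5}$$

### A.3 Proofs of the upper bounds

**Proof of Theorem 3.1.** Let $J_n(c)=\sum_i1_{(|\varepsilon_i|>c)}$. Wellner (1978, Theorem 0) shows that the empirical distribution function $\mathsf U_n$ of independent uniform variables satisfies $\sup_{t_n\le t\le1}|\mathsf U_n(t)/t-1|\to0$ in probability if $nt_n\to\infty$. Combined with (A.1), this gives

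$$J_n(c\pm\delta_n)/(n\gamma_c)\overset{\mathsf P}{\to}1\quad\text{uniformly over }n\gamma_c\ge a_n. \tag{A.6}$$

By (A.4), it remains to control the observations in $H$.

If $n\gamma_c>L^8$, there are at most $CL^7=\mathrm o(n\gamma_c)$ of them.

If $a_n\le n\gamma_c\le L^8$, then by (A.5) none of them contributes to $J_n(c\pm\delta_n)$. The number of them that are rejected is at most $4|z|^2/c^2=\mathrm O_{\mathsf P}(L^{1-2/\alpha})=\mathrm o_{\mathsf P}(a_n)$. ∎

**Proof of Theorem 3.2.**

1. *Location of the spurious observations.* By (A.1), $n(\gamma_{c_n-\delta_n}-\gamma_{c_n+\delta_n})\to0$. So w.h.p. no $|\varepsilon_i|$ lies within $\delta_n$ of $c_n$. By (A.4), an observation outside $H$ is then rejected if and only if it is extreme. By (A.5), no observation in $H$ is extreme. This proves (a). It also shows that w.h.p. the set $A$ of spurious observations satisfies

$$A\subset H,\qquad|z_i|\ge c_n/2\quad(i\in A). \tag{A.7}$$

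2. *Parts (b) and (d).* By (A.7), w.h.p. $K_n\le4|z|^2/c_n^2$. This bound vanishes if $\alpha<2$. If $\rho=0$, combine (A.7) with Lemma A.1(b). Part (d) follows from (A.7), Lemma A.2(b) and the inequality $z_i^2\le h_i|z|^2$.

For (c), we may now assume $\rho>0$ and $\alpha\ge2$.

3. *Deleting subsets of $H$.* Number the elements of $H$ in time order. For a deterministic set $R\subset\{1,\dots,\lfloor CL^7\rfloor\}$, let $A(R)$ consist of the elements of $H$ whose numbers belong to $R$. The event $\{i\in A(R)\}$ is in $\mathcal F_{i-1,n}$.

Let $\Lambda$ be the set of numbers $2^j\lambda_0\le1$ with $j=0,1,\dots$. It has at most $CL$ elements. For $\lambda\in\Lambda$, let $Q(R,\lambda)$ be the variable $Q_n$ formed from the regressors $v_i1_{\{i\notin A(R)\}}$.

Apply Lemma 2.1(b) with $t=9(\#R+1)\log L$. The failure probabilities sum to at most

$$CL\sum_{k\ge0}(CL^7)^kL^{-9(k+1)}\to0.$$

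Deleting observations reduces the determinant. Hence, w.h.p., for all $R$ and all $\lambda\in\Lambda$,

$$Q(R,\lambda)\le(1+\eta)\log\det(I+V/\lambda)+9\tau^{-1}(\#R+1)\log L. \tag{A.8}$$

4. *Choice of $\lambda$.* Suppose $A$ is not empty and $n$ is large. By (A.3) and (A.7), $1\le|z|^2\le|\tilde b|^2\le n^{\rho'}$. So some $\lambda\in\Lambda$ satisfies $1/2\le\lambda|\tilde b|^2\le1$.

The smallest eigenvalue of $V/\lambda$ is at most $\tilde b'V\tilde b/(\lambda|\tilde b|^2)\le2|z|^2$. The others are at most $n^{\rho'}$. Therefore

$$\log\det(I+V/\lambda)\le(d-1)\rho'L+\mathrm O_{\mathsf P}(\log L). \tag{A.9}$$

5. *The identity (2.1).* Choose $R$ with $A(R)=A$ and $\#R=K_n$. For $i\in A$ we have $|\tilde\varepsilon_i|>\tilde\sigma c_n$, while $\max_{i\in H}|\varepsilon_i|=\mathrm o_{\mathsf P}(c_n)$. Thus (2.1) and Lemma 2.1(c), with $\theta=2\tilde b$, give

$$4K_nc_n^2\{1-\mathrm o_{\mathsf P}(1)\}\le Q(R,\lambda)+4.$$

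Insert (A.8) and (A.9). Since $\log L=\mathrm o(c_n^2)$, the term proportional to $K_n\log L$ can be absorbed on the left. We obtain

$$4K_nc_n^2\le\{(1+\eta)(d-1)\rho'+\mathrm o_{\mathsf P}(1)\}L.$$

As $\eta>0$ and $\rho'>\rho$ are arbitrary, (c) follows. For normal errors, use $c_n^2\sim2L$ and the fact that $K_n$ is an integer. ∎

### A.4 Proofs of the lower bounds

**Lemma A.3** *For a block (4.1), define*

$$D=\sum_{t=1}^Tm_t^2(u_t-\bar u_T)^2,\qquad B=\sum_{t=1}^Tm_t(u_t-\bar u_T)\varepsilon_t.$$

*(a) $\mathsf E\max_tu_t^2\le8/W_{t_0}$, and $\mathsf E|u_t|^q\le CW_{t_0}^{-q/2}$ for each fixed $q\ge1$.*

*(b) $\mathsf E(B+D)^2\le G$ and $\mathsf E|D-G|\le2+CG^{1/2}$.*

**Proof.** Write $w_t=m_t^2/W_t$.

(a) For $t>t_0$,

$$\bar u_t-\bar u_{t-1}=w_t\bar\varepsilon_{t-1},\qquad\bar\varepsilon_t-\bar\varepsilon_{t-1}=m_t\varepsilon_t/W_t-w_t\bar\varepsilon_{t-1}.$$

Hence $u_{t+1}-u_t=m_t\varepsilon_t/W_t$, starting from $u_{t_0+1}=\bar\varepsilon_{t_0}$. Since $m_t^2/W_t^2\le1/W_{t-1}-1/W_t$, each $u_t$ is a linear combination of the errors with variance at most $2/W_{t_0}$. Apply the Doob and Marcinkiewicz–Zygmund inequalities.

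(b) For any sequences $a_t,b_t$ with running means weighted by $m_t^2$,

$$\sum_{t=1}^Tm_t^2(a_t-\bar a_T)(b_t-\bar b_T)=\sum_{t=2}^Tm_t^2(1-w_t)(a_t-\bar a_{t-1})(b_t-\bar b_{t-1}).$$

Take $a_t=u_t$, first with $b_t=u_t$ and then with $b_t=\varepsilon_t/m_t$. In terms of $\xi_t=W_t^{1/2}\bar\varepsilon_t$, which has unit variance, we get

$$D=\sum_{t>t_0}w_t\xi_{t-1}^2,\qquad B+D=\sum_{t>t_0}\{w_t(1-w_t)\}^{1/2}\xi_{t-1}\varepsilon_t.$$

The second sum is a martingale with variance at most $G$.

Next, $\xi_t=(1-w_t)^{1/2}\xi_{t-1}+w_t^{1/2}\varepsilon_t$. Square this equation and sum over $t>t_0$ to get

$$D-G=\xi_{t_0}^2-\xi_T^2+\sum_{t>t_0}w_t(\varepsilon_t^2-1)+2(B+D).$$

The remaining bound follows since $\sum_{t>t_0}w_t^2\le G$. ∎

**Proof of Theorem 4.1.** Use Design I or II, with $k=k_n$ in part (a). Each block has gain $(T-1)(1-e^{-1/L})$ in Design I, and $\sum_{t>t_0}1/t$ in Design II. In both cases,

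$$\Gamma=(d-1)\rho L+\mathrm O(\log L). \tag{A.10}$$

Note that $k=\mathrm O(L)$ and $\mu\to\infty$.

In Design II, the rescaling of the last regressor does not affect the residuals. The truncation is inactive w.h.p., by Lemma A.3(a) and because $\mu/(2\Gamma^{1/2})\le1/2$. We therefore compute with the regressors before rescaling and truncation, and denote the estimation error by $b=(b_1,\dots,b_d)'$.

1. *Regression on the blocks.* Let $W^{(j)},\bar u^{(j)},\bar\varepsilon^{(j)}$ be the final values in block $j$. Let $D$ and $B$ now denote the sums over all blocks.

Use the coordinates $a_j=b_j+\bar u^{(j)}b_d$ for $j<d$, together with $b_d$. In these coordinates the blocks have a diagonal sum of squares matrix, with entries $W^{(j)}$ and $D$. The blocks alone give the estimation errors $\hat a_j=\bar\varepsilon^{(j)}$ and $\hat b_d=B/D$. By Lemma A.3,

$$D/\Gamma=1+\mathrm O_{\mathsf P}(\Gamma^{-1/2}),\qquad\hat b_d=-1+\mathrm O_{\mathsf P}(\Gamma^{-1/2}).$$

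2. *Adding the probes.* Let $\bar\varepsilon^*$ be the mean of the probe errors and $r$ the sum of the probe residuals. Their common value of $z_i$ is $z^*=m^*a_1+\mu b_d$. The normal equations are

$$a_1=\hat a_1+m^*r/W^{(1)},\qquad a_j=\hat a_j\quad(1<j<d),\qquad b_d=\hat b_d+\mu r/D,$$

where $r=k(\bar\varepsilon^*-z^*)$. Put $\hat z=m^*\hat a_1+\mu\hat b_d$ and $\pi=m^*/W^{(1)}+\mu^2/D$. Solving gives

$$z^*=\frac{\hat z+k\pi\bar\varepsilon^*}{1+k\pi}. \tag{A.11}$$

If $m^*=1$, then $W^{(1)}$ is of order $n$. So in both designs $\hat z=-\mu+\mathrm O_{\mathsf P}(1)$ and $k\pi=1+\mathrm O_{\mathsf P}(\Gamma^{-1/2})$. Consequently, uniformly over the probes,

$$\tilde\varepsilon_i=\mu/2+\varepsilon_i-\bar\varepsilon^*/2+\Xi_n+\mathrm o_{\mathsf P}(1). \tag{A.12}$$

Here $\Xi_n=-\hat z/(1+k\pi)-\mu/2$ is $\mathrm O_{\mathsf P}(1)$ and depends only on the blocks.

Further, $r=\mathrm O_{\mathsf P}(k\mu)=\mathrm O_{\mathsf P}(L)$. The normal equations and Lemma A.3(a) now give

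$$b_d=\mathrm O_{\mathsf P}(1),\qquad b_j=a_j-\bar u^{(j)}b_d=\mathrm O_{\mathsf P}(W_{t_0}^{-1/2})\quad(j<d). \tag{A.13}$$

3. *Design I belongs to $\mathcal M(q,\zeta)$.* Take $N=\operatorname{diag}(1,\dots,1,W_1^{1/2})$. By (A.13), $\tilde b=\mathrm O_{\mathsf P}(W_1^{-1/2})=\mathrm O_{\mathsf P}(n^{1/2-\zeta})$.

There are $\mathrm O(L^2)$ block observations. Each has $\mathsf E|x_{in}|^q\le CW_T^{q/2}$, where $W_T\le n^{2/q-1}L^{-5}$. The probes contribute $k(W_1\Gamma/k)^{q/2}\le CL^2n^{q\zeta-q/2}$ to $\sum_i|x_{in}|^q$. Since $q\ge1$ and $q\zeta<1$, we get $\mathsf E\sum_i|x_{in}|^q=\mathrm O(n^{1-q/2})$, as required.

4. *Design II belongs to its class.* After rescaling, the blocks contribute

$$\sum_{j<d}W^{(j)}\{\theta_j+\bar u^{(j)}\theta_d/(2\Gamma^{1/2})\}^2+D\theta_d^2/(4\Gamma)$$

to the quadratic form $\sum_i(x_i'\theta)^2$. Its minimum over unit vectors is at least $1/4-\mathrm o_{\mathsf P}(1)$. So the design is in $\mathcal B$.

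For $2\le q<1/\zeta$, normalize so that $n^{1/2}x_{in}=e_j+t_0^{1/2}u_te_d$ in block $j$ before truncation. Then (A.13) gives $\tilde b=\mathrm O_{\mathsf P}(n^{1/2-\zeta})$. The block observations have bounded $q$th moments by Lemma A.3(a). The probes contribute at most $Cn^{q\zeta-1}L^{1+q/2}\to0$ to the average $q$th moment. Truncation only reduces these moments.

5. *Part (a).* By (A.10), $\mu/2\ge(1+\eta)c_n$ for some $\eta>0$ and all large $n$. There are $\mathrm O(L)$ probes, so their largest absolute error is $\mathrm O_{\mathsf P}\{(\log L)^{1/\alpha}\}=\mathrm o_{\mathsf P}(c_n)$. By (A.12) and Lemma A.2(b), all of them are spurious w.h.p.

6. *Part (b).* Now $k$ is fixed, and both $\mu/2$ and $c_n$ equal $(2L)^{1/2}+\mathrm o(1)$. Hence, for each probe,

$$\tilde\varepsilon_i-\tilde\sigma c_n=\varepsilon_i-\bar\varepsilon^*/2+\Xi_n+\mathrm o_{\mathsf P}(1).$$

Choose $M$ so that $\mathsf P(|\Xi_n|\le M)\ge1/2$ for large $n$. The event that all probe errors lie in $[2M+4,2M+5]$ is independent of $\Xi_n$ and has a fixed positive probability. On the intersection of the two events, the right side is at least $3/2+\mathrm o_{\mathsf P}(1)$ and no probe is extreme. ∎

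**Proof of Corollary 4.1.** By Theorem 3.2(a), w.h.p. $n\hat\gamma_{c_n}=J_n(c_n)+K_n$, and $J_n(c_n)$ is asymptotically Poisson.

If $(d-1)\rho<8$, then $K_n=0$ w.h.p.

If $(d-1)\rho>8$, apply Theorem 4.1(a) with $k_n=1$. The design does not depend on $\nu$.

If $(d-1)\rho=8$, apply Theorem 4.1(b). As $J_n(c_n)$ is tight, $\mathsf E\{e^{-J_n(c_n)}-e^{-J_n(c_n)-K_n}\}$ is bounded away from zero. So the two counts cannot have the same limit distribution. ∎

**Proof of Corollary 4.2.** Take $k_n=\lfloor\kappa L^{1-2/\alpha}\rfloor$ in Theorem 4.1(a), for any $0<\kappa<(d-1)\rho/(4s^2)$. This proves the first claim.

For the second, (A.4) and (A.5) show that w.h.p. all observations counted by $J_n(c_n+\delta_n)$ are rejected. They are distinct from the spurious ones. By (A.6), which requires only $a_n\to\infty$, we get $\hat\gamma_{c_n}/\gamma_{c_n}\ge1+\kappa/M-\mathrm o_{\mathsf P}(1)$. ∎

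**Proof of Theorem 4.2.** Use Design II with $t_0=1$ and $k=1$, but take $\mu^2=3\Gamma$. Since $\mu/(2\Gamma^{1/2})<1$, the truncation is again inactive w.h.p. The design is in $\mathcal B$ by step 4 above.

Equation (A.11) holds with $\pi=3+\mathrm o_{\mathsf P}(1)$ and $\hat z=-\mu+\mathrm O_{\mathsf P}(1)$. The probe has $1-h_i=1/(1+\pi)$. Therefore

$$\frac{\tilde\varepsilon_i^2}{1-h_i}=\frac{(\varepsilon_i-\hat z)^2}{1+\pi}=\Big\{\frac{3(d-1)}4+\mathrm o_{\mathsf P}(1)\Big\}L.$$

For $d\ge4$ the constant is at least $9/4$, whereas $\tilde\sigma^2c_n^2/L\to2$ in probability. ∎
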